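# Bandit Multiple Testing with a Threshold Chosen Afterwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling lowers the cost of testing $n$ means against a threshold, but existing methods use the threshold to decide what to sample. We ask how much is lost if the data must be collected first. We give a sampling rule that only compares arms with one another, and selection rules whose false alarm guarantees hold for all thresholds at once. Suppose at most half of the arms are positive. In three of the four settings studied by Jamieson and Jain, this one experiment matches, up to an absolute constant, the best experiment built for the threshold, the number of positives, their gap and the confidence level. In the fourth, family-wise error control with a target true positive rate, every experiment that ignores the threshold loses a factor of order $\log\log n$. We attain this factor and show that its leading constant tends to one as the error levels tend to zero. Both findings are cases of one formula covering unequal error levels. The same sampler also settles a question of Jamieson and Jain about the cost of not knowing the number of positives.

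## 1 Introduction

Suppose a laboratory measures $n$ treatments and wants to report those whose mean effect exceeds a threshold $\theta$. Often $\theta$ is not settled when the measurements are made. It may be the smallest effect that justifies a production cost, or it may differ between the groups who will later use the data. An experiment that measures every treatment equally often serves all of these users. It is also wasteful. If $k$ treatments exceed the threshold by $\Delta$, finding most of them under false discovery control takes order $n\Delta^{-2}\log(n/k)$ measurements [1].

Jamieson and Jain [1] showed that adaptive sampling removes this logarithm. They gave sample complexities for four combinations of a false alarm condition and a detection condition. Their sampler is tied to the question being asked: it takes the threshold, the confidence level and the combination as inputs, and uses the current discoveries to choose the next measurement. They observe, however, that one version of it runs a best-arm algorithm, which needs no threshold, until its first discovery [1, Remark 2].

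This suggests a question. *Can one adaptive experiment, run without a threshold, be as good at every threshold as the experiment designed for that threshold?* We show that the answer depends on which of the four combinations is wanted, and we determine the loss in each.

### 1.1 Problem Statement

There are $n\ge2$ arms. Pulls give independent rewards, and those of arm $i$ are identically distributed and 1-sub-Gaussian with mean $\mu_i$. This includes rewards in $[0,1]$. For $\theta\in\mathbb R$, the *positives*, the *nulls* and the false discovery proportion of a set $S$ are
$$\mathcal H_1(\theta)=\{i:\mu_i>\theta\},\qquad \mathcal H_0(\theta)=\{i:\mu_i\le\theta\},\qquad \mathrm{FDP}_\theta(S)=\frac{|S\cap\mathcal H_0(\theta)|}{|S|\vee1}.$$
We write $k=|\mathcal H_1(\theta)|$. The positives have *gap* $\Delta\in(0,1]$ if all their means are at least $\theta+\Delta$.

A *design* with budget $t$ is an adaptive, possibly randomized, rule that makes at most $t$ pulls. A *selection rule* maps the data and $\theta$ to a set $S(\theta)\subseteq[n]$. Throughout, $\alpha,\beta\in(0,1/16]$.

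**Definition 1 (False alarm control).** A procedure is FDR-$\alpha$ at $\theta$ if $\mathbb E[\mathrm{FDP}_\theta(S(\theta))]\le\alpha$ on every instance. It is FWER-$\alpha$ at $\theta$ if $\mathbb P(S(\theta)\cap\mathcal H_0(\theta)\ne\emptyset)\le\alpha$ on every instance.

**Definition 2 (Detection).** On a given instance with $k\ge1$, a procedure is TPR-$\beta$ at $\theta$ if $\mathbb E|S(\theta)\cap\mathcal H_1(\theta)|\ge(1-\beta)k$. It is FWPD-$\beta$ at $\theta$ if $\mathbb P(\mathcal H_1(\theta)\subseteq S(\theta))\ge1-\beta$.

These are the false discovery rate, family-wise error rate, true positive rate and family-wise probability of detection of [1], taken at a fixed budget. Corollary 7 treats the anytime versions. FWER implies FDR, and FWPD implies TPR. A *setting* is a choice of one condition from each definition.

**Definition 3 (Sample complexity with a known threshold).** Fix a setting. Let $\tau^*(k,\Delta)$ be the least budget of a procedure, built with knowledge of $\theta$, $k$ and $\Delta$, that controls false alarms at $\theta$ and meets the detection condition whenever there are between $1$ and $k$ positives with gap $\Delta$. By translation, $\tau^*$ does not depend on $\theta$.

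**Definition 4 (Price of an unknown threshold).** The *price* $\rho_n$ of a setting is the infimum of all $\rho$ with the following property. For every $t$ there are a single design with budget $t$ and a selection rule that

- control false alarms at every $\theta$, and
- meet the detection condition for every instance and every $\theta$ with $1\le k\le n/2$ positives of gap $\Delta$, provided $t\ge\rho\,\tau^*(k,\Delta)$.

### 1.2 Contributions and Informal Summary of Main Results

| | FDR | FWER |
|---|---|---|
| **TPR** | $\tau^*\asymp n\Delta^{-2}$, price $\Theta(1)$ | $\tau^*\asymp(n+k\log k)\Delta^{-2}$, price $\Theta(\log\log n)$ |
| **FWPD** | $\tau^*\asymp n\Delta^{-2}\log(2k)$, price $\Theta(1)$ | $\tau^*\asymp n\Delta^{-2}\log(2k)$, price $\Theta(1)$ |

*Table 1: Results for fixed $\alpha=\beta=\delta$ and $k\le n/2$. One design, whose only inputs are $n$ and $t$, attains all four prices.*

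Table 1 is a special case of a general law. Measure the strictness of the two conditions by
$$A_k=\begin{cases}\log(1/\alpha)&\text{for FDR},\\ \log(k/\alpha)&\text{for FWER},\end{cases}\qquad B_k=\begin{cases}\log(1/\beta)&\text{for TPR},\\ \log(k/\beta)&\text{for FWPD}.\end{cases}$$
Our main result, Theorem 5, states that with absolute constants
$$\rho_n\asymp\log\big(2+\min\{n,\;A_n/B_n\}\big).$$
So knowing the threshold saves more than a constant factor only when false alarms are controlled much more strictly than misses. For FWER+TPR, Theorem 6 shows that $\rho_n/\log\log n$ approaches $1$ as $n\to\infty$ and then $\delta\to0$.

Our false alarm guarantees are stronger than Definition 4 requires. They hold simultaneously over $\theta$, so the threshold may be chosen by looking at the data.

We also obtain three improvements on [1] that matter even when the threshold is known.

- Their FWER+FWPD bound contains $\log(n-(1-2\delta(1+4\delta))k)$ where the lower bound has $\log(n-k)$. They ask whether this difference is forced by not knowing $k$. It is not (Theorem 2 and Corollary 7). With a bounded number of nulls, the saving is a factor of order $\log n$ at fixed $\delta$ and $\Delta$.
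- They report no lower bounds for FDR+FWPD or FWER+TPR. Theorem 4 shows that their rates in $n$ and $k$ are optimal for $k\le n/2$.
- Under their definition of FDR control, the factor $\log\log(1/\Delta)$ can be removed (Corollary 7).

### 1.3 Related work

The closest work is [1]. Xu, Wang and Ramdas [2] used e-processes to control FDR at stopping times and under dependence. Lin, Ma, Ren and Wei [3] recently gave a posterior sampling method for general hypotheses, with bounds on the time to discover all positives. Katz-Samuels and Jamieson [4] studied the time to make a given number of discoveries. At a fixed budget, distilled sensing [5] and sequential thresholding [6] repeatedly discard arms that look null, and Castro [7] proved lower bounds. The efficient samplers in these papers all use the null hypothesis. To our knowledge, the cost of withholding it has not been studied.

For classifying every arm, in the worst case over $k$, uniform sampling is already rate optimal [8]. Our question arises only with the finer criteria of [1].

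Repeated halving by rank is a standard device. It is the basis of median elimination [9], its top-$k$ version [10] and sequential halving [11]. Zhao et al. [12] showed that sequential halving finds a near-best arm at all accuracies simultaneously. Our harmonic allocation in Theorem 6 resembles that of successive rejects [13]. Our lower bound adds up demands from many scales, as does the lower bound of Carpentier and Locatelli [14] for best-arm identification. There the loss comes from an unknown instance. Here it persists when the means are known up to a permutation. We use random permutations as in [15], with a standard change of measure [16].

Our FDR rule combines a coarse form of self-consistency [17] with the idea of counting confidence bounds that fail to cover [18]. One of our FWER rules is a step-up procedure in the tradition of [19, 20].

## 2 Algorithm and Discussion

Let $J=\lceil\log_2n\rceil$ and $n_j=\lceil n2^{-j}\rceil$, so $n_0=n$ and $n_J=1$. The design runs two sequences of elimination rounds, which we call ladders. The upper ladder keeps the better half of the arms in each round, and the lower ladder keeps the worse half.

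> **Algorithm 1 (Sampling without a threshold).**
>
> **Input:** budget $t\ge18n$; weights $w_0,\dots,w_J\ge0$ with sum at most $1$.
>
> **Initialize:** $s=\lfloor t/(18n)\rfloor$, $\ m_j=(j+1)s+\lfloor2^jw_js\rfloor$, $\ U_0=L_0=[n]$.
>
> **For** $j=0,\dots,J$:
>
> 1. Pull each $i\in U_j$ exactly $m_j$ times, and let $Y_{ij}$ be the mean of these pulls.
> 2. Pull each $i\in L_j$ a further $(j+1)s$ times, and let $Y'_{ij}$ be the mean of these pulls.
> 3. If $j<J$, let $U_{j+1}$ be the $n_{j+1}$ arms of $U_j$ with the largest $Y_{ij}$, and $L_{j+1}$ the $n_{j+1}$ arms of $L_j$ with the smallest $Y'_{ij}$. Break ties by index.

For $Q\ge1$ we use the weights
$$w_j=\frac{\min\{1,Q2^{-j/2}\}}{W},\qquad W=\sum_{j=0}^J\min\{1,Q2^{-j/2}\}\le\min\{J+1,\;2\log_2Q+5\}.\tag{1}$$
The *default* is $Q=1+\log n$. If $t<18n$, we make no pulls and select nothing.

### 2.1 False alarm control

Selection takes place after sampling. Let $\phi(m,a)=\sqrt{2\log(1/a)/m}$.

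**The FDR-controlled set.** Put
$$D_j(\theta)=\{i\in U_j:\ Y_{ij}-\phi(m_j,\alpha2^{-j-4})>\theta\},\qquad \mathcal S(\theta)=\bigcup_{j:\ |D_j(\theta)|\ge n_j/8}D_j(\theta).$$
A round is used only if a fixed fraction of its arms pass. The tests within a round therefore need no correction for the number of arms.

**The FWER-controlled set.** Let $\mathcal R(\theta)=\mathcal R^{\uparrow}(\theta)\cup\mathcal R^{\downarrow}(\theta)$. The first part applies Bonferroni's rule within each round of the upper ladder:
$$\mathcal R^\uparrow(\theta)=\bigcup_j\Big\{i\in U_j:\ Y_{ij}-\phi\big(m_j,\tfrac{\alpha2^{-j-2}}{n_j}\big)>\theta\Big\}.$$
The second part uses the lower ladder. For $h\in[n]$, put
$$G_h(\theta)=\bigcup_j\Big\{i\in L_j:\ Y'_{ij}-\phi\big((j+1)s,\tfrac{\alpha2^{-j-2}}{h(h+1)}\big)>\theta\Big\},\qquad \mathcal R^\downarrow(\theta)=\bigcup_{h:\ |G_h(\theta)|>n-h}G_h(\theta).$$
A set that omits fewer than $h$ arms contains one of the $h$ arms with the smallest means. If its weakest member is positive, so are all its members. The correction can therefore depend on $h$ instead of $n$, and no estimate of $k$ is needed.

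### 2.2 Sampling strategies that serve every threshold

**Why FDR costs nothing.** Consider a positive arm whose round means all lie well above $\theta$. When it is eliminated from the upper ladder, half of that round's arms have scored at least as high. They all pass, so the round is used and the arm is discovered. An arm's power thus depends only on its own noise.

**Why FWER+TPR costs $\log\log n$.** The optimal budget in this setting is of order $(n+k\log k)\Delta^{-2}$. Once $k\ge n/\log n$, a constant share of it must go to the positives. This range of $k$ contains about $\log_2\log n$ powers of two. A single instance can have a gap at each of these ranks, with the gaps tuned to be equally hard. Each gap then demands a constant share of the optimal budget, spent on a different group of arms. In the other three settings of Table 1, the share that must go to the positives falls geometrically as $k$ is halved, so the demands have a bounded sum.

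## 3 Main Results

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if this holds in both directions. A hypothesis $t\gtrsim g$ means $t\ge Cg$ for a sufficiently large absolute $C$. Theorems 1–3 concern Algorithm 1, with arbitrary weights unless stated otherwise. Proofs are in the appendices.

The first result needs no gap assumption.

**Theorem 1 (FDR).** *On every instance, $\mathbb E[\sup_\theta\mathrm{FDP}_\theta(\mathcal S(\theta))]\le\alpha$. Moreover, let $r=\phi(s,\alpha/16)$. For every arm $i$ and every $x>0$,*
$$\mathbb P\big(i\in\mathcal S(\theta)\text{ for all }\theta\le\mu_i-r-x\big)\ge1-2e^{-sx^2/2}.$$

Up to constants, every arm has the power of an uncorrected test with $t/n$ samples, at every threshold.

**Theorem 2 (FWER).** *On every instance, $\mathbb P(\exists\theta:\mathcal R(\theta)\cap\mathcal H_0(\theta)\ne\emptyset)\le\alpha$. If $\theta$ has $k\in[n]$ positives with gap $\Delta$, then $\mathcal R$ is FWPD-$\beta$ at $\theta$ provided*
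$$t\gtrsim n\Delta^{-2}\log\frac{n-k+1}{\alpha\beta}.$$
*Conversely, an FWER-$\alpha$ procedure that is TPR-$\beta$ on all instances with exactly $k$ positives of gap $\Delta$ needs $t\ge k\Delta^{-2}\log((n-k+1)/\alpha)$.*

For $\alpha=\beta$ and $k>n/2$, these bounds match in both FWER settings. We now turn to $k\le n/2$. Define $j(k)=\min\{j:n_j<4k\}$.

**Theorem 3 (All four settings).** *Use $\mathcal S$ in the FDR settings and $\mathcal R$ in the FWER settings. Suppose $\theta$ has $1\le k\le n/2$ positives with gap $\Delta$. The detection condition holds at $\theta$ in each of the following cases.*

*(a) $t\gtrsim\Delta^{-2}(nB_k+kA_k/w_{j(k)})$.*

*(b) $A_n\le B_n$ and $t\gtrsim\Delta^{-2}nB_k$.*

*(c) The weights are those of (1), $A_n\le QB_n$, and $t\gtrsim W\Delta^{-2}(nB_k+kA_k)$.*

**Theorem 4 (Known threshold).** *In all four settings, for $1\le k\le n/2$,*
$$\tau^*(k,\Delta)\asymp\Delta^{-2}(nB_k+kA_k).$$

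Take $\alpha=\beta$ and the default weights. Case (b) covers every setting except FWER+TPR, uniformly in the confidence level. Case (c) covers FWER+TPR with $W\lesssim\log(2+\log n)$. The next theorem shows that this last factor is necessary at any fixed confidence level.

**Theorem 5 (Price of an unknown threshold).** *In all four settings,*
$$\rho_n\asymp\log\big(2+\min\{n,A_n/B_n\}\big).$$

**Theorem 6 (Leading constant for FWER, TPR).** *In the FWER+TPR setting with fixed $\alpha=\beta=\delta$,*
$$1-2\sqrt\delta\;\le\;\liminf_{n\to\infty}\frac{\rho_n}{\log\log n}\;\le\;\limsup_{n\to\infty}\frac{\rho_n}{\log\log n}\;\le\;\frac1{1-2\delta}.$$

Finally, we remove the need to know the budget. Run Algorithm 1 afresh in epochs $\ell=1,2,\dots$ of length $18n2^{\ell-1}$.

**Corollary 7 (Anytime guarantees).**

*(i) Report $\mathcal S$ from the last completed epoch. Then the FDR guarantee holds at every deterministic time $t$, which is the FDR condition of [1]. The FDR cases of Theorem 3 hold with larger constants.*

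*(ii) Use level $\alpha/(\ell(\ell+1))$ in epoch $\ell$, and report the unions $\mathcal S_t(\theta)$ and $\mathcal R_t(\theta)$ over completed epochs. These sets increase with $t$, and*
$$\mathbb E\Big[\sup_{t,\theta}\mathrm{FDP}_\theta(\mathcal S_t(\theta))\Big]\le\alpha,\qquad\mathbb P\big(\exists t,\theta:\mathcal R_t(\theta)\cap\mathcal H_0(\theta)\ne\emptyset\big)\le\alpha.$$
*For $\alpha=\beta=\delta$ and any $k\in[n]$, the detection condition holds at all times*
$$t\gtrsim n\Delta^{-2}\log\frac{\kappa\log(3/\Delta)}{\delta},$$
*where $\kappa=1$ for FDR+TPR and $\kappa=\min\{k,n-k+1\}$ for FWER+FWPD.*

**Remark 1 (Smaller constants for FDR).** Keep only the upper ladder, with $m_j=(j+1)s$ and $n_{j+1}=\lceil\gamma n_j\rceil$ for some $\gamma\le1/2$. Use the radius $r=\phi(s,\alpha\gamma/2)$ in every round, and use a round when $|D_j(\theta)|\ge\gamma n_j$. The proof of Theorem 1 goes through, since $\sum_j\gamma^{-1}(\alpha\gamma/2)^{j+1}\le\alpha$. The cost is $s\big(n(1-\gamma)^{-2}+O(\log^2n)\big)$ pulls. With $\gamma=0.05$ and large $n$, this is about 11% more than sampling each arm $s$ times, and it replaces Bonferroni's factor $n$ by $40$.

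**Remark 2 (The benchmark).** Like Table 1 of [1], we measure difficulty by the smallest gap. Under FWER+FWPD, a benchmark that sums over individual gaps cannot be matched. Take a random permutation of the means $\Delta,2\Delta,\dots,n\Delta$, with Gaussian rewards. At each of the thresholds $\Delta,\dots,(n-1)\Delta$,
$$\sum_{\mathcal H_1}(\mu_i-\theta)^{-2}+\sum_{\mathcal H_0}(\theta+\Delta-\mu_i)^{-2}\lesssim\Delta^{-2}.$$
Lemma 3 below shows that serving all of them takes order $n\Delta^{-2}$ pulls. We also make no optimality claim for the FDR settings when $k>n/2$.

## Appendix A. Analysis Preliminaries

Each round uses fresh samples. Conditionally on the past, the mean $Y$ of $m$ pulls of arm $i$ satisfies $\mathbb P(\pm(Y-\mu_i)\ge x)\le e^{-mx^2/2}$. In particular, $\mathbb P(Y-\phi(m,a)>\mu_i)\le a$.

Directly from the definitions,
$$n_j\le2n_{j+1},\qquad n2^{-j}\le n_j\le2n2^{-j},\qquad s\ge\frac t{36n},\qquad m_j\ge\max\{(j+1)s,\;2^jw_js\}.\tag{2}$$
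Since $\sum_{j\ge0}(j+1)2^{-j}=4$, Algorithm 1 makes at most $2ns(4+1+4)\le t$ pulls. For $k\le n/2$ and $j=j(k)$,
$$2k\le n_j<4k,\qquad\text{and hence}\qquad n2^{-j-2}<k\le n2^{-j}.\tag{3}$$

When $\theta$ and $\Delta$ are fixed, put $q=e^{-s\Delta^2/8}$. Call a round mean *high* if it exceeds $\theta+\Delta/2$, and *low* otherwise. In round $j$ of either ladder, a given positive is low with conditional probability at most $q^{j+1}$. The same bound holds for a given null being high. We often use the following fact: a probability bounded by $c\sum_{j\ge0}q^{j+1}$, with $c\ge1$, is at most $2cq$. This follows by summing if $q\le1/2$ and is trivial otherwise.

*Rank* the arms by the last round of the upper ladder in which they took part, later rounds first. Within a round, rank them by decreasing $Y_{ij}$.

**Lemma 1.** *Suppose there are $k$ positives with gap $\Delta$. Let $\eta\in(0,1]$, and let $K$ be an integer with $(1+\eta)k\le K\le n$. Each positive is among the first $K$ arms with probability at least $1-10q/\eta$.*

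*Proof.* Assume $K<n$, and choose $j$ with $n_{j+1}\le K<n_j$. The first $K$ arms are obtained by running rounds $0,\dots,j-1$ and then keeping the best $K$ arms of round $j$. Each of these steps keeps some number $K'\ge K$ out of at most $2K'$ arms.

A positive survives a step if it is high and at most $K'-k$ nulls are high. We have $K'-k\ge\eta K'/2$. By Markov's inequality, the positive is dropped in round $l$ with probability at most $(1+4/\eta)q^{l+1}\le5q^{l+1}/\eta$. Sum over $l$. ∎

All lower bounds use Gaussian arms of variance one. Let $T_i$ be the number of pulls of arm $i$, and let $\mathrm{kl}$ be the binary relative entropy. We use the following standard inequality [16]. If $\mu$ and $\mu'$ differ only in coordinate $i$, by $\Delta$, then for every design with a finite budget and every event $E$ determined by the data and the output,
$$\tfrac12\Delta^2\,\mathbb E_\mu[T_i]\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big).$$

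**Lemma 2.** *Let $(\mu,\mu',i,E)$ be chosen at random as above, with $\Delta$ fixed. Suppose the average of $\mathbb P_\mu(E)$ is at least $u$, and the average of $\mathbb P_{\mu'}(E)$ is at most $v\le1$. Then the average of $\mathbb E_\mu[T_i]$ is at least $2\Delta^{-2}(u\log(1/v)-\log2)$.*

*Proof.* Average the inequality, use the joint convexity of $\mathrm{kl}$, and apply $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. ∎

**Lemma 3.** *Let $\mu$ be a uniformly random arrangement of a fixed list of means. Suppose $k$ entries exceed $\theta$, exactly $c^+\ge1$ equal $\theta+\Delta$, and exactly $c^-\ge0$ equal $\theta$. Let $N$ be the expected total number of pulls of the arms with mean $\theta+\Delta$, and let $\pi$ be the expected fraction of these arms selected at $\theta$. Put*
$$(u,v)=\Big(\pi-\alpha,\ \frac{\alpha}{c^-+1}\Big)\ \text{ under FWER-}\alpha,\qquad(u,v)=\Big(\pi-2\alpha,\ \frac{2\alpha k}{c^-+1}\Big)\ \text{ under FDR-}\alpha.$$
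*If $v\le1$, then*
$$N\ge2c^+\Delta^{-2}\big(u\log(1/v)-\log2\big).\tag{4}$$
*If TPR-$\beta$ holds on every arrangement, then $\pi\ge1-\beta k/c^+$. If in addition $c^+\ge k/2$ and $c^-\ge k$, then*
$$N\ge\tfrac14\Delta^{-2}kA_k.\tag{5}$$

*Proof.* Choose $i$ uniformly among the arms with mean $\theta+\Delta$, and lower its mean to $\theta$ to obtain $\mu'$. By symmetry, given $\mu'$, the index $i$ is uniform among the $c^-+1$ arms with mean $\theta$. Write $S$ for the selected set.

Under FWER, let $E$ be the event that $i\in S$ and $S$ contains no null of $\mu$. Its average probability under $\mu$ is at least $\pi-\alpha$. Under $\mu'$, it says that $i$ is the only null in $S$. For fixed $\mu'$, these events are disjoint as $i$ varies, and their union has probability at most $\alpha$. Their average probability is thus at most $\alpha/(c^-+1)$.

Under FDR, let $E=\{i\in S,\ |S|\le2k\}$. If $|S|>2k$, the false discovery proportion exceeds $1/2$, which has probability at most $2\alpha$. So the average probability of $E$ under $\mu$ is at least $\pi-2\alpha$. When $|S|\le2k$, the number of nulls of $\mu'$ in $S$ is at most $2k$ times the false discovery proportion. So the average probability under $\mu'$ is at most $2\alpha k/(c^-+1)$.

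Lemma 2 now gives (4). TPR-$\beta$ allows at most $\beta k$ expected misses, which gives the bound on $\pi$. Under the last hypotheses, $u\ge3/4$ and $v\le2e^{-A_k}$. Since $A_k\ge4\log2$,
$$u\log(1/v)-\log2\ge\tfrac34A_k-\tfrac74\log2\ge\tfrac14A_k,$$
and (5) follows. ∎

## Appendix B. Proof of Theorem 1

**False alarms.** Let $M_j$ count the arms $i\in U_j$ with $Y_{ij}-\phi(m_j,\alpha2^{-j-4})>\mu_i$. It does not depend on $\theta$, and $\mathbb EM_j\le n_j\alpha2^{-j-4}$. Every null in $D_j(\theta)$ is counted by $M_j$. If round $j$ is used, then $|\mathcal S(\theta)|\ge n_j/8$. Hence
$$\sup_\theta\mathrm{FDP}_\theta(\mathcal S(\theta))\le\sum_j\frac{8M_j}{n_j},$$
and the right side has expectation at most $\sum_j\alpha2^{-j-1}\le\alpha$.

**Detection.** Since $m_j\ge(j+1)s$, every radius $\phi(m_j,\alpha2^{-j-4})$ is at most $r$. With probability at least $1-2e^{-sx^2/2}$, we have $Y_{ij}>\mu_i-x$ in every round in which $i$ takes part. Work on this event, and let $\theta\le\mu_i-r-x$.

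Let $j$ be the last round with $i\in U_j$. Then $i\in D_j(\theta)$. If $j<J$, every arm of $U_{j+1}$ scored at least $Y_{ij}$ in round $j$, so $|D_j(\theta)|\ge n_{j+1}\ge n_j/2$. If $j=J$, then $|D_j(\theta)|=1=n_J$. In both cases round $j$ is used, so $i\in\mathcal S(\theta)$. ∎

## Appendix C. Proof of Theorem 2

**False alarms.** With probability at least $1-\sum_j\alpha2^{-j-2}\ge1-\alpha/2$, none of the lower confidence bounds defining $\mathcal R^\uparrow$ exceeds the mean of its arm. On this event $\mathcal R^\uparrow(\theta)$ contains no null, for any $\theta$.

For $\mathcal R^\downarrow$, label the arms so that $\mu_1\le\dots\le\mu_n$. Since $\sum_i1/(i(i+1))\le1$, with probability at least $1-\alpha/2$ we have
$$Y'_{ij}-\phi\big((j+1)s,\tfrac{\alpha2^{-j-2}}{i(i+1)}\big)\le\mu_i\qquad\text{for all }j\text{ and all }i\in L_j.\tag{6}$$
Suppose (6) holds and $|G_h(\theta)|>n-h$. The smallest index $i$ in $G_h(\theta)$ satisfies $i\le h$. The radius defining $G_h$ is therefore at least the radius in (6), so $\mu_i>\theta$. Every other member of $G_h(\theta)$ has mean at least $\mu_i$. Thus $G_h(\theta)$ contains no null.

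**Detection.** Put $h=n-k+1$. The hypothesis on $t$ ensures
$$s\ge8\Delta^{-2}\max\{\log(4h(h+1)/\alpha),\ \log(8h/\beta)\}.$$
Every radius defining $G_h$ is then at most $\Delta/2$. It suffices to show that each positive is high in some round of the lower ladder. In that case $G_h(\theta)\supseteq\mathcal H_1(\theta)$ and $|G_h(\theta)|\ge k>n-h$.

Let $j^*=j(h)$. For $j<j^*$, there are fewer than $h\le n_j/4$ nulls. By Markov's inequality, with probability at least $1-4q^{j+1}$ at most $n_j/4$ positives are low in round $j$. Then fewer than $n_j/2$ arms are low, and all of them advance to $L_{j+1}$.

If this happens for every $j<j^*$, each positive that has not yet been high reaches $L_{j^*}$. That set has fewer than $4h$ arms. With probability at least $1-4hq^{j^*+1}$, all its positives are high in round $j^*$. The total failure probability is at most $8hq\le\beta$.

**Lower bound.** Apply (4) to $k$ means equal to $\theta+\Delta$ and $n-k$ equal to $\theta$. Here $u\ge7/8$ and $v=\alpha/h\le1/16$. So $t\ge2k\Delta^{-2}\cdot\frac58\log(h/\alpha)$. ∎

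## Appendix D. Proof of Theorem 3

Let $j=j(k)$. We first show that detection holds whenever
$$s\ge24\Delta^{-2}B_k\qquad\text{and}\qquad m_j\ge24\Delta^{-2}A_k.\tag{7}$$

Let $a$ be the level used in round $j$ by $\mathcal S$ or $\mathcal R^\uparrow$, according to the setting. Since $n_j<4k$ and $B_k\ge4\log2$,
$$\log(1/a)\le A_k+(j+4)\log2\le A_k+(j+1)B_k.$$
By (2) and (7), $\phi(m_j,a)^2\le\Delta^2/6$. So every arm that is high in round $j$ passes that round's test.

Apply Lemma 1 with $K=n_j$ and $\eta=1$, as (3) permits. Each positive lies in $U_j$ and is high in round $j$, except with probability at most $11q$. This bounds its probability of being missed by $\mathcal R$.

For $\mathcal S$, round $j$ is used whenever at least $k/2>n_j/8$ positives pass. By Markov's inequality, this fails with probability at most $22q$. In either case a given positive is missed with probability at most
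$$33q\le33e^{-3B_k}\le e^{-B_k}.$$
The last quantity is $\beta$ for TPR and $\beta/k$ for FWPD, which proves detection under (7).

It remains to check (7) in each case.

**(a)** By (2) and (3), $s\ge t/(36n)$ and $m_j\ge w_jt/(144k)$.

**(b)** By (3),
$$B_n\le B_k+(j+2)\log2\le2(j+1)B_k.\tag{8}$$
If $A_n\le B_n$, then $A_k\le2(j+1)B_k$. Since $m_j\ge(j+1)s$, the condition $s\ge48\Delta^{-2}B_k$ implies (7).

**(c)** We have $kA_k/w_j=W\max\{kA_k,\ kA_k2^{j/2}/Q\}$. By (3), (8) and $A_k\le QB_n$, the second entry is at most $2(j+1)2^{-j/2}nB_k\le3nB_k$. Since $W\ge1$, case (a) applies. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** Take $w_j=2^{j(k)-j-1}$ for $j\ge j(k)$, and $w_j=0$ otherwise. For any $k'\le k$ we have $j(k')\ge j(k)$, so
$$m_{j(k')}\ge2^{j(k)-1}s\ge sn/(8k).$$
Also $A_{k'}\le A_k$ and $B_{k'}\le B_k$. Thus $t\gtrsim\Delta^{-2}(nB_k+kA_k)$ gives (7) for every $k'\le k$.

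**Lower bound.** Applying (5) to $k$ means equal to $\theta+\Delta$ and $n-k$ equal to $\theta$ gives $t\ge\frac14\Delta^{-2}kA_k$.

For the other term, let $\mu$ be a random arrangement of $k-1$ means equal to $\theta+\Delta$ and $n-k+1$ equal to $\theta$. Choose a null $i$ uniformly, and raise its mean to $\theta+\Delta$ to obtain $\mu'$. Given $\mu'$, the index $i$ is uniform among the $k$ positives.

Under $\mu$ there are at least $n/2$ nulls. The fraction of them selected is therefore at most twice the false discovery proportion. So $i\in S$ with average probability at most $2\alpha$.

- For TPR, let $E=\{i\notin S\}$. Its average probability under $\mu'$ is at most $\beta$.
- For FWPD, let $E$ be the event that $i\notin S$ and all positives of $\mu$ lie in $S$. Under $\mu'$, this says that $i$ is the only missed positive. By disjointness, its average probability is at most $\beta/k$.

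In both cases Lemma 2 applies with $u=1-2\alpha-\beta\ge3/4$ and $v=e^{-B_k}$. The average of $\mathbb E_\mu[T_i]$ is at most $2t/n$. Hence
$$2t/n\ge2\Delta^{-2}\big(\tfrac34B_k-\log2\big)\ge\Delta^{-2}B_k.\qquad∎$$

## Appendix F. Proof of Theorem 5

Put $M=\min\{n,A_n/B_n\}$.

**Upper bound.** Use the weights (1) with $Q=\max\{1,A_n/B_n\}$. Then $W\lesssim\log(2+M)$. Theorems 1 and 2 give false alarm control, and Theorems 3(c) and 4 give $\rho_n\lesssim W$.

**The staircase instance.** Take integers $n/2\ge k_1>\dots>k_D\ge1$ and gaps $\Delta_1,\dots,\Delta_D\in(0,1]$. Set $k_0=n$ and $k_{D+1}=0$. For $0\le j\le D$, give $c_j=k_j-k_{j+1}$ arms the mean $z_j=\Delta_1+\dots+\Delta_j$, with $z_0=0$. Arrange the means uniformly at random.

At threshold $z_{j-1}$ there are $k_j$ positives with gap $\Delta_j$. Lemma 3 applies there with $c^+=c_j$ and $c^-=c_{j-1}$. Let $N_j$ be the expected total number of pulls of the arms with mean $z_j$. Because the same design serves every threshold,
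$$N_1+\dots+N_D\le t.\tag{9}$$

**Lower bound.** Let $\rho$ have the property in Definition 4. Let $C$ be the constant in the upper bound of Theorem 4. Take $k_1,\dots,k_D$ to be the powers of two in $[1,n/2]$, in decreasing order. Define $\Delta_j$ by
$$t=\rho\,C\Delta_j^{-2}\big(nB_{k_j}+k_jA_{k_j}\big),$$
with $t$ large enough that every $\Delta_j\le1$.

Then $t\ge\rho\tau^*(k_j,\Delta_j)$, so TPR-$\beta$ holds at every threshold $z_{j-1}$, on every arrangement. Also $c_j\ge k_j/2$ and $c_{j-1}\ge k_j$. Substituting (5) into (9) gives
$$\rho\ge\frac1{4C}\sum_{j=1}^D\frac{k_jA_{k_j}}{nB_{k_j}+k_jA_{k_j}}.\tag{10}$$

Suppose $M\ge1$ and $k\ge n/\sqrt M$. Then $k\ge\sqrt n$, so $A_k\ge A_n/2\ge MB_n/2$. It follows that $kA_k\ge nB_k/2$, so the corresponding term of (10) is at least $1/3$. There are at least $\frac12\log_2M-2$ such terms.

Finally, $\rho\ge1$ for every $M$. Otherwise, for small $\Delta$, the budget $\lceil\rho\tau^*(1,\Delta)\rceil$ would be below $\tau^*(1,\Delta)$, contradicting Definition 3. Together these bounds give $\rho\ge c\log(2+M)$ for an absolute $c>0$. ∎

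## Appendix G. Proof of Theorem 6

Here $\delta$ is fixed and $n\to\infty$. All $o(1)$ terms are uniform in $k$, $\Delta$ and $t$.

**Step 1: a family of designs.** Fix $\eta\in(0,1)$. Run the upper ladder alone with $m_j=(j+1)s$, at a cost of at most $8ns$ pulls. Then give the arm of rank $r$ a further $b_r$ pulls, where $b_1\ge\dots\ge b_n\ge0$. Select it at $\theta$ if $b_r\ge1$ and the mean of these pulls exceeds $\theta+\phi(b_r,\delta/n)$. A union bound gives FWER-$\delta$ simultaneously over $\theta$.

Suppose there are at most $k$ positives, with gap $\Delta$. Suppose also that some integer $K\in[(1+\eta)k,n]$ satisfies
$$s\ge8\Delta^{-2}\log\frac{20}{\eta\delta},\qquad b_K\ge2(1+\eta)\Delta^{-2}\log n.\tag{11}$$
By Lemma 1, a given positive has rank at most $K$ with probability at least $1-\delta/2$. It is then missed with conditional probability at most
$$\exp\Big(-\big(\sqrt{(1+\eta)\log n}-\sqrt{\log(n/\delta)}\big)^2\Big),$$
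which is at most $\delta/2$ for large $n$. So (11) implies TPR-$\delta$.

**Step 2: the known-threshold constant.** Take $K=\lceil(1+\eta)k\rceil$. Choose the least $s$ and $b_1=\dots=b_K$ satisfying (11), and let the other $b_r$ be zero. Put $k_{\min}=n\log\log n/\log n$. For $k\ge k_{\min}$, the ladder costs $o(k\Delta^{-2}\log n)$ pulls. Since $\eta$ is arbitrary, there is a sequence $\varepsilon_n\to0$ such that
$$\tau^*(k,\Delta)\le(2+\varepsilon_n)k\Delta^{-2}\log n\qquad\text{for }k_{\min}\le k\le n/2.\tag{12}$$

For a lower bound, apply (4) with $c^+=k$ and $c^-=n-k$, so that $u\ge1-2\delta$ and $v\le2\delta/n$. Note that $(1-2\delta)\log(1/(2\delta))\ge\log2$. Together with Appendix E, this gives
$$\tau^*(k,\Delta)\ge\Delta^{-2}\max\{2(1-2\delta)k\log n,\ n\}\qquad\text{for }1\le k\le n/2.\tag{13}$$

**Step 3: upper bound on the price.** Fix $\lambda>1/(1-2\delta)$. Define
$$r_0=\Big\lceil\frac{n}{\log n\,\log\log n}\Big\rceil,\qquad H=\sum_{r=1}^n\frac1{r\vee r_0}\le1+\log\frac n{r_0}=(1+o(1))\log\log n.$$
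For budget $t$, take
$$s=\Big\lfloor\frac{\eta t}{8n}\Big\rfloor,\qquad b_r=\Big\lfloor\frac{(1-\eta)t}{H\,(r\vee r_0)}\Big\rfloor,$$
and select nothing if $s=0$. This design uses at most $t$ pulls and does not depend on $\theta$.

Suppose $t\ge\lambda(\log\log n)\,\tau^*(k,\Delta)$. By (13), $s\Delta^2\to\infty$, so the first part of (11) holds for large $n$. Let $K=\max\{r_0,\lceil(1+\eta)k\rceil\}$.

- If $K=r_0$, then (13) gives $b_K\Delta^2/\log n\to\infty$.
- If $K>r_0$, then $K=(1+\eta+o(1))k$, and (13) gives
$$b_K\ge(1-o(1))\,\frac{1-\eta}{1+\eta}\,\lambda(1-2\delta)\cdot2\Delta^{-2}\log n.$$

Since $\lambda(1-2\delta)>1$, a small enough $\eta$ gives (11) in both cases. Hence $\limsup\rho_n/\log\log n\le\lambda$.

**Step 4: lower bound on the price.** Put $x=\sqrt\delta$. Use the staircase with $k_j=\lfloor(1-x)^{j-1}n/2\rfloor$, stopping at the last index $D$ with $k_D\ge k_{\min}$. Then
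$$D=(1+o(1))\frac{\log\log n}{\log(1/(1-x))}.$$
Uniformly over $1\le j\le D$, we have $c_j\ge(x-o(1))k_j$ and $\log c_{j-1}\ge(1-o(1))\log n$.

Let $\rho$ have the property in Definition 4. For large $t$, define $\Delta_j\le1$ by
$$t=\rho(2+\varepsilon_n)k_j\Delta_j^{-2}\log n.$$
By (12), TPR-$\delta$ holds at every threshold $z_{j-1}$. In (4) we therefore have
$$u\ge1-\delta-\delta k_j/c_j\ge1-x^2-x-o(1).$$
It follows that
$$N_j\ge(2-o(1))\,x(1-x-x^2)\,k_j\Delta_j^{-2}\log n=(1-o(1))\,x(1-x-x^2)\,\frac t\rho.$$
Sum over $j$ and use (9). Since $\log(1/(1-x))\le x/(1-x)$,
$$\liminf_{n\to\infty}\frac{\rho_n}{\log\log n}\ge(1-x)(1-x-x^2)=1-2x+x^3\ge1-2\sqrt\delta.\qquad∎$$

## Appendix H. Proof of Corollary 7

At time $t\ge18n$, the last completed epoch $\ell$ has $s=2^{\ell-1}>t/(72n)$. This proves (i).

For (ii), the false discovery proportion of a union is at most the sum of the proportions of its parts. The levels $\alpha/(\ell(\ell+1))$ sum to $\alpha$. Theorems 1 and 2 therefore give both false alarm statements.

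For detection, apply the following to the last completed epoch:

- Theorem 1 for FDR+TPR;
- condition (7), with $m_j\ge s$, for FWER+FWPD when $k\le n/2$;
- Theorem 2 for FWER+FWPD when $k>n/2$.

In each case it suffices that
$$s\gtrsim\Delta^{-2}\big(\log(\kappa/\delta)+\log(2+\log_2s)\big).$$
Write $s=y\Delta^{-2}$ with $y\ge1$. Then
$$\log(2+\log_2s)\le\log(2+\log_2\Delta^{-2})+\log(1+\log_2y).$$
The last term is $o(y)$ as $y\to\infty$. So the condition holds once $y\gtrsim\log(\kappa\log(3/\Delta)/\delta)$, which follows from the stated bound on $t$. ∎
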